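# On the optimal control of passive or non-expansive systems with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes extended the positive-real and bounded-real lemmas to finite-dimensional systems that are neither controllable nor observable. We extend his theorems to the smooth solutions of linear delay-differential equations, with point delays or with distributed delays having exponential-polynomial kernels. No controllability, observability, stability, properness or strictness is assumed. We show that whenever the available energy is finite on every trajectory, it is the least quadratic storage functional, and we give a formula for it. For equations $Pu=Qy$ with $Q$ square and arbitrary delays, we obtain necessary and sufficient conditions on $(P,Q)$ for passivity and for non-expansiveness. These reduce to Hughes' three conditions for commensurate delays and, when the coefficients are fixed, for almost all point delays. For every irrational ratio of two delays, however, we construct a system that satisfies those three conditions and is not passive. For models with internal variables, we give exact criteria for commensurate delays, for almost all point delays, and for retarded systems with arbitrary delays.

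## I. Introduction

How much energy can be extracted from a system, given its past? For controllable finite-dimensional linear systems, the positive-real and bounded-real lemmas answer this question [3]. Hughes [1], [2] removed the controllability and observability assumptions. He showed that the extractable energy is always finite precisely when the polynomial matrices describing the system form a *positive-real pair* or a *bounded-real pair*, and that this energy is then the least quadratic storage function.

Those results do not cover circuits with transmission lines, or any other system with delays. Such a system can have infinitely many uncontrollable modes. These may approach the imaginary axis, and may do so at frequencies where the system dissipates no energy. The reduction in [1], which lowers the degree of a determinant at each step, is then unavailable.

In this paper we solve the problem for delay-differential equations $Pu=Qy$ with $Q$ square and arbitrary delays. The criterion consists of Hughes' conditions and two quantitative conditions. We prove that the two new conditions are redundant for commensurate delays and for almost all point delays, and that neither can be dropped in general. We also treat models with unobservable internal variables. For these, the results on storage functionals hold for all delays, and the algebraic criterion is exact in the three cases listed in the abstract. The four-way equivalences in [1, Theorems 10 and 20] are recovered when there are no delays.

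Section II fixes the notation. Section III states the main results for non-expansive systems (Theorems 6–8) and compares them with earlier work. They are proved in Sections IV and V. Section VI treats passive systems. Two appendices contain the estimates on exponential polynomials used in the proofs.

## II. Notation and preliminaries

The open half-planes are $\mathbb C_+$ and $\mathbb C_-$. We write $M^*$ for an adjoint, $G^\star(s):=G(-s)^T$, and $\hat f$ for the two-sided Laplace transform. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The subspace of functions vanishing for $t<0$ is $L_2^+$, and $1_+$ is the indicator of $(0,\infty)$. We put $w_t:=w(\cdot+t)$. The constants $c>0$ and $N\ge1$ may change from line to line.

Let $\varpi(s):=(2+|s|)e^{|\Re s|}$. We use three rings.

- $\mathcal P$ consists of the entire functions that are real on $\mathbb R$ and bounded by a power of $\varpi$. By the Paley–Wiener–Schwartz theorem, these are the transforms of real compactly supported distributions. They act on signals by convolution.
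- $\mathcal Q\subset\mathcal P$ consists of the entire functions that are finite sums $\sum_i r_i(s)e^{-\tau_is}$, with $r_i\in\mathbb R(s)$ and $\tau_i\in\mathbb R$. The $\tau_i$ are the *delays*.
- $\mathcal K$ is the field of fractions of $\mathcal Q$.

Thus $\mathcal Q$ contains derivatives, point delays, and distributed delays such as $(1-e^{-s})/s$. See [8] for this algebraic setting. Let
$$\Sigma_N:=\{s:|\Re s|\le(2+|\Im s|)^{-N}\}.$$
A matrix over $\mathcal K$ is *polynomially stable* if it has no poles in $\mathbb C_+\cup\Sigma_N$ for some $N$. It is *bounded-real* if it is analytic with norm at most one in $\mathbb C_+$.

All trajectories are real $C^\infty$ functions on $\mathbb R$. We consider the systems
$$Pu=Qy,\qquad P\in\mathcal Q^{m\times n},\quad Q\in\mathcal Q^{m\times m},\tag{1}$$
and the models with internal variables
$$Ax=Bu,\quad y=Cx+Du,\qquad A,B,C,D\text{ over }\mathcal Q,\quad\det A\not\equiv0.\tag{2}$$
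In both cases $w=(u,y)$ is the *external trajectory*, with $n$ inputs and $m$ outputs. If $\det Q\not\equiv0$, then (1) is the case $(A,B,C,D)=(Q,P,I,0)$ of (2). For (2) we put
$$F:=CA^{-1},\qquad H:=D+FB.$$

We call (2) *retarded* if $\det A$ has finitely many zeros in $|\Re s|\le1$. This includes $A=sI-\sum A_ie^{-\tau_is}$. The delays are *commensurate* if they all lie in $h\mathbb Z$ for some $h>0$.

A statement holds *for almost all point delays* if the following is true. Whenever the entries of the system matrices are fixed real polynomials in $s,e^{-h_1s},\dots,e^{-h_\kappa s}$, the statement holds for Lebesgue-almost every $h\in\mathbb R^\kappa$. The exceptional set may depend on the polynomials.

Let $C^\infty_+$ (resp., $C^\infty_-$) denote the smooth functions with support bounded on the left (resp., right). By Lemma A.1, $\mathcal K$ acts on each of these spaces. We use the action on $C^\infty_+$ unless stated otherwise.

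Suppose $g\in\mathcal K$ is bounded by a power of $\varpi$ in $\mathbb C_+$, and $f\in C_c^\infty$. Then $gf$ is the inverse Fourier transform of $g\hat f$, since that transform lies in $C_+^\infty$ by the Paley–Wiener theorem and solves the equation defining $gf$. In particular, a bounded-real $H$ acts as the usual causal contraction on $L_2$. By causality, it also acts on locally square integrable functions with support bounded on the left.

Every trajectory of (2) satisfies $(\det A)y=((\det A)H)u$. Hence the external trajectories in $C_+^\infty$ are exactly the external parts of the trajectories
$$(u,y,x)=(v,\,Hv,\,A^{-1}Bv),\qquad v\in C^\infty_+.\tag{3}$$

## III. Non-expansive systems

Following [2], [4], we pose the optimal control problem in terms of trajectories. Until Section VI, the supply rate is $\sigma(w):=|u|^2-|y|^2$.

**Definition 1 (Available storage).** A *continuation* of an external trajectory $w$ is an external trajectory that equals $w$ for $t\le0$. Let
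$$S_a(w):=\sup\Big\{-\int_0^{T}\sigma(\tilde w)\,dt\;:\;T\ge0,\ \tilde w\text{ a continuation of }w\Big\}.$$
The system is *non-expansive* if $S_a(w)<\infty$ for every $w$.

**Definition 2 (Quadratic storage functional).** For a trajectory $\xi=(u,y,x)$, let $V(\xi)$ be a bounded non-negative quadratic form in the restriction of $(u,x)$ to the Sobolev space $W^{k,2}(-\tau,0)$, for some fixed $k$ and $\tau$. For (1) we take $x=y$. We call $V$ a *quadratic storage functional* if
$$V(\xi_{t_1})-V(\xi_{t_0})\le\int_{t_0}^{t_1}\sigma(w)\,dt$$
for all trajectories and all $t_0\le t_1$.

The next definition is that of [1], with $\mathcal Q$ in place of $\mathbb R[s]$.

**Definition 3 (Bounded-real pair).** Let $R:=[P\ \ {-Q}]$ and $\Psi:=QQ^\star-PP^\star$. Then $(P,Q)$ is a *bounded-real pair* if:

- (a) $Q(\lambda)Q(\lambda)^*-P(\lambda)P(\lambda)^*\ge0$ on $\overline{\mathbb C}_+$;
- (b) $R(\lambda)$ has rank $m$ on $\overline{\mathbb C}_+$;
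- (c) whenever $p\in\mathcal Q^m$ and $\lambda\in\mathbb C$ satisfy $p^T\Psi=0$ and $p(\lambda)^TR(\lambda)=0$, we have $p(\lambda)=0$.

The result to be extended is the following.

**Lemma 4 (Hughes [1, Theorem 20]).** *For a state-space system $\dot x=A_0x+Bu$, $y=Cx+Du$ with constant matrices, the following are equivalent:*

1. *The system is non-expansive.*
2. *Its external behavior is described by a polynomial bounded-real pair.*
3. *It has a storage function $x^TXx$ with $X\ge0$.*
4. *$S_a$ is the least such storage function.*

With delays, two further conditions appear.

**Definition 5 (Tempered pair).** A bounded-real pair is *tempered* if:

- (b⁺) for some $N$, the least singular value of $R(j\omega)$ is at least $(2+|\omega|)^{-N}$ for all real $\omega$;
- (c⁺) there exists $X\in\mathcal P^{(n+m)\times m}$ such that $p^TRX=p^T$ for all $p\in\mathcal Q^m$ with $p^T\Psi=0$.

Condition (c⁺) implies (c), and both are vacuous if $\det\Psi\not\equiv0$. Our main results are the next three theorems.

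**Theorem 6.** *For the system (1), with arbitrary delays, the following are equivalent:*

1. *The system is non-expansive.*
2. *$(P,Q)$ is a tempered bounded-real pair.*
3. *There exists a quadratic storage functional.*
4. *$S_a$ is a quadratic storage functional, and $S_a\le V$ for every quadratic storage functional $V$.*

*For commensurate delays, and for almost all point delays, the word "tempered" can be omitted.*

For (2), let $\mathcal N:=\{p\in\mathcal Q^m:p^T(I-HH^\star)=0\}$, and consider these conditions.

- (S1) $H$ is bounded-real.
- (S2) $F$ has no poles in $\overline{\mathbb C}_+$.
- (S3) If $p\in\mathcal N$ and $p^TH$ is entire, then $p^TF$ is entire.
- (S2⁺) $F$ is polynomially stable.
- (S3⁺) There exist $X_1,X_2$ over $\mathcal P$ such that $p^T(F+HX_1-X_2)=0$ for all $p\in\mathcal N$.

**Theorem 7.** *For the model (2), with arbitrary delays, conditions 1, 3 and 4 of Theorem 6 are equivalent, and they imply (S1)–(S3). Furthermore:*

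*(i) For commensurate delays, and for almost all point delays, they are equivalent to (S1)–(S3).*

*(ii) For retarded models with arbitrary delays, they are equivalent to (S1), (S2) and (S3⁺).*

The third theorem solves the optimal control problem. Let $H$ be bounded-real and put $\Delta:=I-H^\star H$. We use the following factorization theorem [12, Ch. 6]. A bounded non-negative matrix function on $j\mathbb R$, whose entries are boundary values of functions of bounded type in both half-planes, equals $Z^*Z$ for some outer $Z\in\mathcal H_\infty$. Here *outer* means that $ZL_2^+$ is dense in $L_2^+$.

Elements of $\mathcal K$ are of bounded type in both half-planes, so this applies to $\Delta$. The factor $Z$ is unique up to a constant unitary matrix, and we choose it real. It has no rows if $\Delta=0$.

The *free response* of $w$ is $y^0:=1_+y-H(1_+u)$.

**Theorem 8.** *Let (1) or (2) be non-expansive. For each external trajectory $w$, we have $y^0\in L_2^+$, and there is a unique $z^0\in L_2^+$ such that $H^*y^0+Z^*z^0$ vanishes for $t>0$. Moreover,*
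$$S_a(w)=\|y^0\|^2+\|z^0\|^2,\tag{4}$$
$$\|y^0+Hv\|^2-\|v\|^2=S_a(w)-\|z^0+Zv\|^2\qquad(v\in L_2^+),\tag{5}$$
$$S_a(w_T)-S_a(w)=\int_0^T\big(\sigma(w)-|z^0+Z(1_+u)|^2\big)\,dt\qquad(T\ge0).\tag{6}$$

Thus a sequence of future inputs $v_i\in L_2^+$ is maximizing exactly when $Zv_i\to-z^0$. Also, $S_a(w)=0$ exactly when the free response vanishes.

**Remark 9.** In the setting of Lemma 4, we have $A=sI-A_0$ and $y^0(t)=Ce^{A_0t}x(0)$. Smooth inputs are dense in $L_2(0,T)$, so $S_a$ is the available storage of [1]. Equation (4) gives $S_a=x(0)^TX_-x(0)$, where the kernel of $X_-$ is the unobservable subspace. Differentiating its dissipation inequality gives the bounded-real matrix inequality.

In (c) it is then enough to consider polynomial $p$, because the left kernel of $\Psi$ has a polynomial basis with a polynomial right inverse. So Theorems 6–8 contain Lemma 4. △

We next compare these theorems with other work. The bounded-real lemma for general infinite-dimensional systems is developed in [5], [6]. In [6, Theorem 1.9], the system is assumed to be well-posed and minimal, and the storage function may take the value $+\infty$. Finite storage is obtained there under a stronger form of minimality, or under hypotheses that include strictness and exponential stability.

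Ogura, Yamamoto and Willems [7] study dissipativity for convolution equations through factorization in the Paley–Wiener class. Their results concern average non-negativity, which tests only compactly supported trajectories and so does not detect uncontrollable modes. The papers [9], [10] give sufficient conditions for passivity of delay systems, using functionals of a prescribed form. We know of no earlier necessary and sufficient algebraic criterion for uncontrollable delay systems.

Three ingredients of our argument are borrowed. The norm in Lemma 13, with its description by a spectral factor, is that of de Branges–Rovnyak theory (see [11] for the scalar case). Minimum-modulus estimates and staircase contours are classical tools for division problems, going back to Malgrange, Ehrenpreis and Hörmander. Finally, the use of Liouville numbers to separate rank conditions from Bézout identities is known from work on controllability by Vettori and Zampieri (see [8]).

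**Example 10.** Let $q:=s+1+se^{-s}$, $Q:=q$ and $P:=\frac12(1-e^{-s})q$. Since $|s+1|>|se^{-s}|$ on $\overline{\mathbb C}_+$ and $\Psi\ne0$, this is a bounded-real pair. So the system is non-expansive.

By Hurwitz's theorem, $q$ has zeros $\lambda_l$ with $\lambda_l-j(2l+1)\pi\to0$. These modes are uncontrollable, and they approach frequencies at which $|H|=1$. The trajectories $(0,e^{\lambda_lt})$ have output energy $1/(2|\Re\lambda_l|)\to\infty$, although they remain bounded in $L_2(-\tau,0)$. Hence $k=0$ is not always possible in Definition 2.

**Example 11.** For $\alpha>0$, let $q_\alpha:=(2-e^{-s}-e^{-\alpha s})/s$, $Q:=q_\alpha$ and $P:=\frac12q_\alpha$. The transfer function is $\frac12$ for every $\alpha$. Yet *the system is non-expansive if and only if $\alpha$ is irrational and is not a Liouville number.*

Indeed, (a) and (c⁺) always hold, and (b) holds exactly when $\alpha$ is irrational. Let $d_l$ be the distance from $l\alpha$ to $\mathbb Z$. For $l\ge1$ we have $|q_\alpha(2\pi jl)|\le d_l$, so (b⁺) fails for Liouville $\alpha$. Conversely, if $l$ is an integer nearest to $\omega/2\pi$, then
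$$|\omega q_\alpha(j\omega)|\ge2-\cos\omega-\cos\alpha\omega\ge c\,d_l^2.$$
This gives (b⁺) for every other irrational $\alpha$.

**Remark 12.** For non-retarded models (2) with exceptional incommensurate delays, we do not obtain an exact algebraic criterion. Conditions (S1)–(S3) are necessary, and (S1), (S2⁺), (S3⁺) are sufficient by Proposition 15.

However, (S2⁺) is not necessary. Take $A=q_\alpha$, $C=1-e^{-s}$ and $B=D=0$, with $\alpha$ Liouville. Then (S2⁺) fails, by Example 11 and Lemma A.3. But the functional $\int_{-1}^0x^2dt+\int_{-\alpha}^0x^2dt$ has derivative $-2y^2$ along trajectories, so it is a storage functional. △

## IV. Non-expansive systems and the available storage

This section proves Theorem 8 and the equivalence of conditions 1, 3 and 4, for the model (2). For bounded-real $H$ and $g\in L_2^{\rm loc}[0,\infty)$, let
$$\|g\|_H^2:=\sup\Big\{\int_0^T\big(|g+Hv|^2-|v|^2\big)dt\;:\;T\ge0,\ v\in L_2^+\Big\}.$$
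As a supremum of continuous functions, this is lower semicontinuous on $L_2^{\rm loc}[0,\infty)$.

**Lemma 13.** *We have $\|g\|_H<\infty$ if and only if $g\in L_2^+$ and*
$$|\langle g,Hv\rangle|\le c\|Zv\|\qquad\text{for all }v\in C_c^\infty(0,\infty).\tag{7}$$
*In that case there is a unique $z\in L_2^+$ with*
$$\langle g,Hv\rangle+\langle z,Zv\rangle=0\qquad\text{for all }v\in L_2^+.\tag{8}$$
*It depends linearly on $g$, and $\|g\|_H^2=\|g\|^2+\|z\|^2$. Also, if $v_-\in L_2$ vanishes for $t>0$, then*
$$\|1_+Hv_-\|_H\le\|v_-\|.\tag{9}$$

*Proof.* Taking $v=0$ gives $\|g\|\le\|g\|_H$. For $g\in L_2^+$, causality shows that $\|g\|_H^2$ is the supremum over $v\in L_2^+$ of
$$\|g+Hv\|^2-\|v\|^2=\|g\|^2+2\langle g,Hv\rangle-\|Zv\|^2.$$
By scaling and density, this supremum is finite exactly when (7) holds. Since $ZL_2^+$ is dense, the Riesz theorem then gives a unique $z$ satisfying (8). The displayed expression equals
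$$\|g\|^2+\|z\|^2-\|z+Zv\|^2,$$
whose supremum is $\|g\|^2+\|z\|^2$. Finally, (9) follows from $\|H(v_-+v)\|^2\le\|v_-\|^2+\|v\|^2$. ∎

In particular, $\|\cdot\|_H$ is a norm on the vector space where it is finite. The next lemma reduces non-expansiveness to the following property of responses to past disturbances.

- (R) There exists $L_0\ge0$ such that $\|1_+Ff\|_H<\infty$ for all $f\in C_c^\infty(-\infty,-L_0)$.

**Lemma 14.** *The model (2) is non-expansive if and only if (S1) and (R) hold. In that case there exist $k$ and $\tau$ such that every trajectory satisfies*
$$S_a(w)=\|y^0\|_H^2\le c\,\|(u,x)\|^2_{W^{k,2}(-\tau,0)}.\tag{10}$$

*Proof.* Let the model be non-expansive. Take $\lambda\in\mathbb C_+$ with $\det A(\lambda)\ne0$, and $\eta\in\mathbb C^n$. The real and imaginary parts of $e^{\lambda t}(\eta,H(\lambda)\eta)$ are external trajectories, and their supply rates sum to $e^{2t\Re\lambda}(|\eta|^2-|H(\lambda)\eta|^2)$. So $H(\lambda)$ is a contraction. The singularities of $H$ in $\mathbb C_+$ are therefore removable, and (S1) holds.

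Now assume (S1). By (3), the continuations of $w$ are $w+(v,Hv)$, with $v$ smooth and supported in $[0,\infty)$. Their inputs $\tilde u$ are dense in each $L_2(0,T)$, and their outputs equal $y^0+H(1_+\tilde u)$ for $t>0$. Hence $S_a(w)=\|y^0\|_H^2$.

*Necessity of (R).* For $f\in C_c^\infty$, let $x_\pm\in C^\infty_\pm$ solve $Ax_\pm=f$. Then $u=0$ and $x=x_+-x_-$ define a trajectory. By Lemma A.1, there is an $L_0$ such that $Cx_-$ vanishes for $t>0$ whenever $f$ is supported in $(-\infty,-L_0)$. The free response is then $1_+Ff$, which proves (R).

*Sufficiency of (R).* Let $I\subset(-\infty,-L_0)$ be a compact interval. The map $f\mapsto\|1_+Ff\|_H$ is a lower semicontinuous seminorm on the Fréchet space of smooth functions supported in $I$. By Baire's theorem it is continuous. So, for some $k$,
$$\|1_+Ff\|_H\le c\|f\|_{C^k}\qquad(\operatorname{supp}f\subset I).\tag{11}$$

Let the convolution kernels of $A,B,C,D$ be supported in $(-a,a)$, and put $L:=L_0+2a$. Choose a smooth $\chi$ that equals $0$ for $t\le-L-1$ and $1$ for $t\ge-L$. Given a trajectory, let $f:=A(\chi x)-B(\chi u)$.

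This function is supported in $I:=[-L-1-a,-L+a]$, and its $C^k$ norm is bounded by a Sobolev norm of $(u,x)$ on $(-L-1,0)$. Since $\chi x=A^{-1}(f+B(\chi u))$, we have $y=Ff+H(\chi u)$ for $t>0$. Thus
$$y^0=1_+Ff+1_+H\big((1-1_+)\chi u\big).$$
Now (9) and (11) give (10). ∎

*Proof of Theorem 8 for (2).* Lemmas 13 and 14 give $z^0$, (4) and (5). For (6), let $v_T$ equal $u$ on $(0,T)$ and zero elsewhere. Put $g:=y^0+Hv_T$ and $z:=z^0+Zv_T$. If $v$ is supported in $[T,\infty)$, then
$$\langle g,Hv\rangle+\langle z,Zv\rangle=\langle v_T,v\rangle=0.$$
The free response of $w_T$ is $1_+g(\cdot+T)$. Hence
$$S_a(w_T)=\int_T^\infty(|g|^2+|z|^2)\,dt.$$
By (8), the same integral over $(0,\infty)$ equals $S_a(w)+\|v_T\|^2$. On $(0,T)$ we have $g=y$ and $z=z^0+Z(1_+u)$. Subtracting gives (6). ∎

*Proof of the equivalence of conditions 1, 3 and 4 in Theorem 7.*

**3 ⇒ 1.** Let $V$ be a quadratic storage functional, $\xi$ a trajectory with external part $w$, and $\tilde w$ a continuation of $w$. Then $\tilde w-w$ is the external part of a trajectory $\eta$ of the form (3).

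The trajectory $\eta$ vanishes in the remote past and receives no supply before time zero. So $V(\eta)=0$. Since $V^{1/2}$ is a seminorm, $V(\xi+\eta)=V(\xi)$. The dissipation inequality for $\xi+\eta$ gives $-\int_0^T\sigma(\tilde w)dt\le V(\xi)$. Hence $S_a(w)\le V(\xi)$.

**1 ⇒ 4.** By (4) and (10), $S_a$ is a bounded non-negative quadratic form on the subspace of $W^{k,2}(-\tau,0)$ formed by restrictions of trajectories. Extend it to the closure by continuity, and to the whole space by orthogonal projection. By (6) it is a storage functional. It is the least one by the preceding argument.

**4 ⇒ 3.** This is immediate. ∎

## V. Explicit characterisation of non-expansive systems

The main step is to express (R) in algebraic terms.

**Proposition 15.** *Consider (2), with arbitrary delays.*

*(i) If the model is non-expansive, then (S2) and (S3) hold.*

*(ii) If (S1) and (S2⁺) hold, then the model is non-expansive if and only if (S3⁺) holds.*

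*Proof.* Put $\tilde\Delta:=I-HH^\star$, so that $\tilde\Delta H=H\Delta$.

**Part (i).** Let $f\in C_c^\infty(-\infty,-L_0)$ and $g:=Ff$. By (R), $g\in L_2$, and its support is bounded on the left. Hence $\hat g=F\hat f$ is analytic in $\mathbb C_+$ and square integrable on $j\mathbb R$. For any given $\lambda$, we can take $f$ to be a coordinate vector times a scalar function whose transform is non-zero at $\lambda$. This proves (S2).

Let $z$ correspond to $1_+g$ in (8). Then $v_-:=H^*g+Z^*z$ vanishes for $t>0$. If $p\in\mathcal N$, then $p^THH^\star=p^T$ and $p^TH\Delta=0$. The second identity gives $p^THZ^*=0$ on $j\mathbb R$. Therefore
$$p^TF\hat f=p^TH\hat v_-\qquad(p\in\mathcal N)\tag{12}$$
on $j\mathbb R$. After multiplication by $e^{Ns}(1-s)^{-N}\det A$ with $N$ large, both sides belong to $\mathcal H_2(\mathbb C_-)$. So (12) holds throughout $\mathbb C_-$.

If $p^TH$ is entire, it follows that $p^TF$ has no poles in $\mathbb C_-$. Together with (S2), this gives (S3).

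**Part (ii), sufficiency.** By Lemma A.3, $F$ and $H=D+FB$ are analytic and polynomially bounded on some $\Sigma_N$. Choose $L_0$ so that $X_1f$ and $X_2f$ vanish for $t>0$ whenever $f\in C_c^\infty(-\infty,-L_0)$. For such an $f$, let
$$g:=Ff+HX_1f-X_2f.$$
By (9) and Lemmas 13 and 14, it suffices to prove (7) for this $g$.

The transform $\hat g$ is analytic and rapidly decreasing on $\Sigma_N$. Choose $Y$ over $\mathcal K$ with $\tilde\Delta Y\tilde\Delta=\tilde\Delta$. The rows of $I-\tilde\Delta Y$ lie in the left kernel of $\tilde\Delta$, so (S3⁺) gives $\hat g=\tilde\Delta Y\hat g$.

Choose $0\ne\delta\in\mathcal Q$ such that both $W:=\delta Y^\star H$ and $W\Delta$ have entries in $\mathcal Q$. For $v\in C_c^\infty(0,\infty)$, we obtain
$$\hat g^\star H\hat v=\delta^{-1}\,\hat g^\star\,W\Delta\hat v.\tag{13}$$

For a large $N'$ independent of $v$, the function $e^{-N's}(1+s)^{-N'}W\Delta\hat v$ lies in $\mathcal H_2(\mathbb C_+)$. Its norm is at most $c\|\Delta v\|\le c\|Zv\|$. The pointwise estimate for $\mathcal H_2$ functions therefore gives
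$$|(W\Delta\hat v)(s)|\le c\,(1+|s|)^{N'}(\Re s)^{-1/2}\|Zv\|\qquad(0<\Re s\le1).\tag{14}$$

Let $\Gamma\subset\Sigma_N\cap\mathbb C_+$ be the contour supplied by Lemma A.4 for $\delta$. The left side of (13) is analytic and rapidly decreasing on $\Sigma_N$. By the theorems of Parseval and Cauchy,
$$\langle g,Hv\rangle=\frac1{2\pi j}\int_\Gamma\hat g^\star H\hat v\,ds.$$
On $\Gamma$, both $1/\delta$ and $1/\Re s$ are polynomially bounded, whereas $\hat g^\star$ decreases rapidly. So (13) and (14) give (7).

**Part (ii), necessity.** We may assume $\mathcal N\ne\{0\}$. Let the rows of $\Lambda$ be a basis of the left kernel of $\tilde\Delta$ over $\mathcal K$, scaled so that
$$M:=[-\Lambda H\ \ \Lambda]$$
has entries in $\mathcal Q$. Condition (S3⁺) says that $MX=\Lambda F$ has a solution over $\mathcal P$.

*Step 1: disturbances of finite smoothness.* Fix a compact interval $I\subset(-\infty,-L_0)$ with non-empty interior. Take $k$ so large that both (11) and $\|Ff\|\le c\|f\|_{C^k}$ hold for smooth $f$ supported in $I$.

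Now let $f$ be merely $C^k$, with support inside $I$. Mollification and lower semicontinuity give a $g\in L_2$ with support bounded on the left, $\hat g=F\hat f$, and $\|1_+g\|_H<\infty$. The derivation of (12) applies to this $g$. Thus there is a $v_-\in L_2$, vanishing for $t>0$, such that $\zeta:=\operatorname{col}(v_-,g)$ satisfies $M\hat\zeta=0$ on $\Sigma_N\cap\mathbb C_-$.

*Step 2: a potential for $\zeta$.* Let $Y_1$ be a right inverse of $M$ over $\mathcal K$. Choose $0\ne\delta\in\mathcal Q$ such that $K:=\delta(I-Y_1M)$ has entries in $\mathcal Q$. Then $MK=0$ and $K\hat\zeta=\delta\hat\zeta$.

Let $\Gamma\subset\Sigma_N\cap\mathbb C_-$ be the contour of Lemma A.4 for this $\delta$. Since $|\hat v_-(s)|\le c|\Re s|^{-1/2}$, the function $\hat\zeta/\delta$ is polynomially bounded on $\Gamma$. Hence
$$\langle\ell,\psi\rangle:=\frac1{2\pi j}\int_\Gamma\hat\psi(-s)^T\,\frac{\hat\zeta(s)}{\delta(s)}\,ds\qquad(\psi\in C_c^\infty)$$
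defines a distribution $\ell$. It satisfies
$$\langle K\ell,\psi\rangle=\frac1{2\pi j}\int_\Gamma\hat\psi(-s)^T\hat\zeta(s)\,ds=\langle\zeta,\psi\rangle.$$
For the last equality, move $\Gamma$ to $j\mathbb R$ for the component $\hat g$ and to $\Re s=-1$ for the component $\hat v_-$, and then use Parseval's theorem. So $K\ell=\zeta$. We may replace $\ell$ by its real part.

*Step 3: cutting off.* Let $\chi$ be smooth, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Define
$$\vartheta:=\operatorname{col}(0,g)-K(\chi\ell)=K((1-\chi)\ell)-\operatorname{col}(v_-,0).$$
The first expression has support bounded on the left, and the second has support bounded on the right. So $\vartheta$ has compact support. Since $MK=0$, we have $M\vartheta=\Lambda g$. That is, $M\hat\vartheta=\Lambda F\hat f$ with $\hat\vartheta$ over $\mathcal P$.

*Step 4: impulses.* The vectors $\phi$ over $\mathcal P$ for which $\Lambda F\phi\in M\mathcal P^{n+m}$ form a $\mathcal P$-module. By Step 3, translation and a partition of unity, this module contains the transforms of all compactly supported $C^k$ functions.

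Let $\rho\in C_c^\infty$ equal $1$ near zero. The $(k+2)$th derivative of the $C^k$ function $\rho\,1_+t^{k+1}/(k+1)!$ is the Dirac impulse plus a function in $C_c^\infty$. So the module contains every constant coordinate vector. This proves (S3⁺). ∎

*Completion of the proof of Theorem 7.* Lemma 14 and Proposition 15(i) show that (S1)–(S3) are necessary. In case (i), Lemma B.2 shows that (S2) and (S3) imply (S2⁺) and (S3⁺), so Proposition 15(ii) applies. In case (ii), $F$ has finitely many poles in $|\Re s|\le1$. So (S2) implies (S2⁺), and Proposition 15(ii) applies again. ∎

*Proof of Theorem 6.* For (1), condition 3 implies condition 1 directly, since $V$ depends only on the past of $w$.

We first check that each of the four conditions forces $Q(\lambda)$ to be nonsingular on $\overline{\mathbb C}_+$. Under condition 1, this follows by considering the real and imaginary parts of $(0,e^{\lambda t}\eta)$ with $Q(\lambda)\eta=0$. Under (a) and (b), it follows from
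$$0<R(\lambda)R(\lambda)^*\le2Q(\lambda)Q(\lambda)^*.\tag{15}$$
We may therefore regard (1) as a model (2), with $F=Q^{-1}$ and $H=Q^{-1}P$. This gives 1 ⇔ 3 ⇔ 4, and also Theorem 8 for (1).

Condition (a) is now equivalent to (S1). Also $\Psi=Q\tilde\Delta Q^\star$, and
$$p^TQ(F+HX_1-X_2)=p^T\big(I+R\operatorname{col}(X_1,X_2)\big).$$
So (c⁺) is equivalent to (S3⁺).

**1 ⇒ 2.** Let $Q(\lambda)\eta=0$, with $|\eta|=1$ and $-1\le\Re\lambda<0$. Applying (10) to the real and imaginary parts of $(0,e^{\lambda t}\eta)$ gives
$$\frac1{2|\Re\lambda|}\le c\,(2+|\lambda|)^{2k}.$$
Hence $Q^{-1}$ is polynomially stable. Lemma A.3 gives (b⁺), and Proposition 15(ii) gives (c⁺).

**2 ⇒ 1.** By (15) and (b⁺), $|\det Q(j\omega)|\ge(2+|\omega|)^{-N}$. The derivative of $\det Q$ is polynomially bounded on $|\Re s|\le1$. So $\det Q$ has no zeros in some $\Sigma_{N'}$. Thus (S2⁺) holds, and Proposition 15(ii) applies.

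**The final assertion.** By Theorem 7(i), it suffices to show that a bounded-real pair satisfies (S3). Let $p\in\mathcal N$ with $p^TH$ entire, and put $\pi^T:=p^TQ^{-1}$. Then $\pi^T\Psi=0$, and $\pi^TR=[p^TH\ \ {-p^T}]$ is entire.

Suppose $\pi$ has a pole at $\lambda$. Let $\mu$ be the real minimal polynomial of $\lambda$, and let $r$ be the order of vanishing of the vector $(\det Q)\pi$ at $\lambda$. Then
$$\tilde\pi:=\mu^{-r}(\det Q)\pi\in\mathcal Q^m,\qquad\tilde\pi(\lambda)\ne0.$$
Because $\pi$ has a pole at $\lambda$, the scalar $\mu^{-r}\det Q$ vanishes there. So $\tilde\pi(\lambda)^TR(\lambda)=0$, contrary to (c). ∎

## VI. Passive systems

Now take $\sigma(w):=u^Ty$ and $m=n$ in Definitions 1 and 2. The system is *passive* if its available energy $S_a$ is finite on every trajectory. A (*tempered*) *positive-real pair* is defined as in Definitions 3 and 5, with $\Psi:=PQ^\star+QP^\star$ and with $P(\lambda)Q(\lambda)^*+Q(\lambda)P(\lambda)^*$ as the matrix in (a).

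**Theorem 16.** *For the system (1) with $m=n$ and arbitrary delays, the following are equivalent:*

1. *The system is passive.*
2. *$(P,Q)$ is a tempered positive-real pair.*
3. *There exists a quadratic storage functional.*
4. *The available energy is the least quadratic storage functional.*

*For commensurate delays, and for almost all point delays, the word "tempered" can be omitted.*

*Proof.* Put $u':=\frac12(u+y)$ and $y':=\frac12(u-y)$, so that $u^Ty=|u'|^2-|y'|^2$. Equation (1) becomes $P'u'=Q'y'$, with $P':=Q-P$ and $Q':=Q+P$. We have
$$[P'\ \ {-Q'}]=-R\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad Q'Q'^\star-P'P'^\star=2(PQ^\star+QP^\star).$$
The second identity also holds pointwise, with adjoints in place of $\star$. So $(P,Q)$ is a (tempered) positive-real pair exactly when $(P',Q')$ is a (tempered) bounded-real pair. Now apply Theorem 6. ∎

Theorem 8, in the variables $(u',y')$, gives the available energy.

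The same substitution handles (2). If $\det(I+H)\equiv0$, there are growing exponential trajectories with $y=-u$, and the model is not passive. Otherwise, Theorem 7 applies to the model with internal variable $(x,u)$ and matrices
$$A'=\begin{bmatrix}A&-B\\C&I+D\end{bmatrix},\quad B'=\begin{bmatrix}0\\2I\end{bmatrix},\quad C'=[0\ \ I],\quad D'=-I.$$

Example 11 showed that (b⁺) cannot be dropped. Our last theorem shows the same for (c⁺). It also shows that, for delays in $\mathbb Z+\alpha\mathbb Z$, Hughes' conditions are sufficient for all choices of coefficients only when $\alpha$ is rational.

**Theorem 17.** *For every irrational $\alpha>0$, there is a $2\times2$ positive-real pair, with point delays in $\mathbb Z+\alpha\mathbb Z$, that satisfies (b⁺) and for which (1) is not passive.*

*Proof.* Every tail of the sequence $e^{2\pi jl\alpha}$ is dense in the unit circle. By Baire's theorem, there is a real $\theta$ such that $|e^{j\theta}-e^{2\pi jl\alpha}|$ is non-zero for all $l\in\mathbb Z$, and is less than $e^{-l}$ for infinitely many $l>0$. Let $b:=\operatorname{col}(b_1,b_2)$, where
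$$b_1:=1-e^{-(s+1)},\qquad b_2:=1-2\cos\theta\,e^{-\alpha(s+1)}+e^{-2\alpha(s+1)}.$$
The zeros of $b_1$ are $s_l:=-1+2\pi jl$. We have $b_2(s_l)\ne0$ for all $l$, and $|b_2(s_l)|\le2e^{-l}$ for infinitely many $l>0$.

Write $bb^\star=\sum_\tau G_\tau e^{-\tau s}$, a finite sum, and put
$$H:=\tfrac12G_0+\sum_{\tau>0}G_\tau e^{-\tau s},\qquad Q:=\operatorname{diag}(1,b_1),\qquad P:=QH.$$
Then $H+H^\star=bb^\star$. Since $H$ is bounded on $\overline{\mathbb C}_+$, the Poisson formula gives (a). Since $|b_1|\ge1-e^{-1}$ there, (b) and (b⁺) hold.

Next, $\Psi=(Qb)(Qb)^\star$. So $p^T\Psi=0$ exactly when $p^T=p_2[-b_2\ \ 1]$ with $p_2\in\mathcal Q$. For such $p$,
$$p^TR=p_2\,[-b_2\ \ b_1]\,[H\ \ {-I}].$$
As $b_1$ and $b_2$ have no common zero, (c) holds.

But (c⁺) would give $c_1,c_2\in\mathcal P$ with $c_1b_1+c_2b_2=1$. Then $|c_2(s_l)|\ge e^l/2$ for infinitely many $l>0$, which is impossible. By Theorem 16, the system is not passive. ∎

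## References

[1] T. H. Hughes, "On the optimal control of passive or non-expansive systems," *IEEE Trans. Automat. Control*, vol. 63, 2018; arXiv:1703.08153.

[2] T. H. Hughes, "A theory of passive linear systems with no assumptions," *Automatica*, vol. 86, 2017.

[3] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[4] J. C. Willems, "Dissipative dynamical systems," *Eur. J. Control*, vol. 13, pp. 134–151, 2007.

[5] D. Z. Arov and O. J. Staffans, "The infinite-dimensional continuous time Kalman–Yakubovich–Popov inequality," *Oper. Theory Adv. Appl.*, vol. 171, 2007.

[6] J. A. Ball, S. ter Horst and M. Kurula, "The infinite-dimensional standard and strict bounded real lemmas in continuous time: the storage function approach," arXiv:2109.05495.

[7] M. Ogura, Y. Yamamoto and J. C. Willems, "On the dissipativity of pseudorational behaviors," *Proc. IEEE Conf. Decision and Control*, 2010.

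[8] H. Gluesing-Luerssen, P. Vettori and S. Zampieri, "The algebraic structure of delay-differential systems: a behavioral perspective," *Kybernetika*, vol. 37, pp. 397–426, 2001.

[9] T. Breiten, D. Hinsen and B. Unger, "Towards a modeling class for port-Hamiltonian systems with time-delay," arXiv:2211.10687.

[10] I. El Haskouki and H. Gernandt, "Delay-dependent passivity and stability of linear port-Hamiltonian systems," arXiv:2606.13897.

[11] D. Sarason, *Sub-Hardy Hilbert Spaces in the Unit Disk*. Wiley, 1994.

[12] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford Univ. Press, 1985.

[13] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, pp. 943–949, 1967.

## Appendix A. Exponential polynomials

The facts in this appendix are of a classical kind. We prove them in the form needed above.

**Lemma A.1.** *A non-zero $q\in\mathcal Q$ acts bijectively on $C_+^\infty$ and on $C_-^\infty$. Each inverse extends the finite end of the support by at most a fixed amount. It maps the smooth functions supported in a given compact interval continuously into $C^\infty(\mathbb R)$.*

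*Proof.* A non-zero polynomial has a causal inverse on $C_+^\infty$. So we may clear denominators and assume
$$q=p_0e^{-\tau_0s}(1+E),\qquad E=\sum_{i\ge1}p_0^{-1}p_ie^{-(\tau_i-\tau_0)s},$$
with polynomials $p_i$ and $\tau_0<\tau_1<\cdots$. The operator $E$ moves the left end of the support to the right by at least $\tau_1-\tau_0$. Hence $\sum_l(-E)^lf$ is a finite sum on each bounded interval, and it inverts $1+E$. The assertions for $C_+^\infty$ follow. Reversing time gives those for $C_-^\infty$. ∎

**Lemma A.2.** *Let $0\ne q\in\mathcal Q$ have zero set $\mathcal Z$. There exist $\nu$ and $N$ such that every disc of radius $3$ contains at most $\nu$ zeros, counted with multiplicity, and*
$$|q(s)|\ge\varpi(s)^{-N}\min(1,\operatorname{dist}(s,\mathcal Z))^{\nu}\qquad(s\in\mathbb C).$$

*Proof.* First let $q$ have polynomial coefficients. Its translates $q(\cdot+\lambda)$ lie in a fixed finite-dimensional space spanned by functions $s^le^{-\tau_is}$. Give this space the maximum-coefficient norm. The leading coefficient of one exponential shows that the norm of $q(\cdot+\lambda)$ is at least $ce^{-\tau_0\Re\lambda}$.

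It therefore suffices to prove two bounds uniformly for $f$ in the unit sphere of this space: one on the number of zeros in $|s|\le3$, and a lower bound on $|f(0)|$. By compactness, we need only do so near a fixed $f_0$.

Choose a circle about zero, of radius between $3$ and $4$, on which $f_0\ne0$. For $f$ near $f_0$, we have $|f|\ge c$ on this circle. By Rouché's theorem, $f$ has a fixed number $\nu_0$ of zeros $z_i$ inside it. The minimum principle for $f/\prod(s-z_i)$ gives
$$|f(0)|\ge c\,8^{-\nu_0}\prod|z_i|,$$
as required.

A general $q$ is such a function divided by a polynomial. The estimate persists for large $|s|$, and on a bounded set it is immediate. ∎

We will use the following observation. Given $\nu$ real numbers, any interval of length $r/2$ contains a point at distance at least $r/(4\nu+4)$ from all of them.

**Lemma A.3.** *An entire element of $\mathcal K$ belongs to $\mathcal P$. A polynomially stable element of $\mathcal K$ is bounded by a power of $\varpi$ on $\mathbb C_+\cup\Sigma_N$ for some $N$.*

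*Proof.* Let $g=p/q$, with $p,q\in\mathcal Q$, be analytic on $|s-\lambda|\le r\le1$. Some circle about $\lambda$, of radius between $r/2$ and $r$, stays at distance at least $r/(4\nu+4)$ from the zeros of $q$. Lemma A.2 and the maximum principle give
$$|g(\lambda)|\le r^{-\nu}\varpi(\lambda)^{N'}.$$
If $g$ is entire, take $r=1$. If $g$ has no poles in $\mathbb C_+\cup\Sigma_N$ and $\lambda\in\mathbb C_+\cup\Sigma_{N+1}$, take $r=c(2+|\Im\lambda|)^{-N}$ with $c$ small. ∎

**Lemma A.4.** *Let $0\ne\delta\in\mathcal Q$ and $N\ge1$. Each of $\Sigma_N\cap\mathbb C_\pm$ contains a staircase contour from $-j\infty$ to $j\infty$, of bounded length per unit height, on which $1/\delta$ and $1/\Re s$ are polynomially bounded.*

*Proof.* For $l\in\mathbb Z$, put $r_l:=(4+|l|)^{-N}$, and consider the at most $\nu$ zeros of $\delta$ within distance $3$ of $jl$. Choose $a_l\in[r_l/2,r_l]$ at distance at least $r_l/(4\nu+4)$ from their real parts. Choose $b_l\in[l,l+\frac12]$ at distance at least $1/(4\nu+4)$ from their imaginary parts.

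Join $a_{l-1}+jb_l$ to $a_l+jb_l$ horizontally, and join this point to $a_l+jb_{l+1}$ vertically. Both segments lie in $\Sigma_N\cap\mathbb C_+$, within distance $2$ of $jl$. They are at distance at least $r_l/(4\nu+4)$ from all zeros of $\delta$. Now use Lemma A.2.

For $\mathbb C_-$, apply this construction to $\delta^\star$ and reflect. ∎

## Appendix B. Commensurate and generic delays

Let $\mathcal R_\kappa:=\mathbb R[s,z_1^{\pm1},\dots,z_\kappa^{\pm1}]$. This is a unique factorization domain, with the involution $a^\star(s,z):=a(-s,z^{-1})$. Given $h\in\mathbb R^\kappa$, we evaluate its elements at $z_i=e^{-h_is}$. If the $h_i$ are rationally independent, this embeds $\mathcal R_\kappa$ in $\mathcal Q$ and respects $\star$.

**Lemma B.1.** *Let $a_1,\dots,a_r\in\mathcal R_\kappa$ be non-zero, with no common non-unit factor. For every $h$ if $\kappa=1$, and for almost every $h$ if $\kappa>1$, there exists $N$ such that $\max_i|a_i(s)|\ge\varpi(s)^{-N}$ for all sufficiently large $|s|$.*

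*Proof.* By Gauss' lemma, the $a_i$ are coprime as Laurent polynomials in $z_\kappa$ over the field of fractions of $\mathcal R_{\kappa-1}$. Hence
$$\sum_ic_ia_i=b,\qquad c_i\in\mathcal R_\kappa,\quad0\ne b\in\mathcal R_{\kappa-1}.\tag{16}$$
If $\kappa=1$, then $b$ is a polynomial in $s$, and the result follows.

Let $\kappa>1$. After multiplying by a monomial, we may regard the $a_i$ as polynomials in $z_\kappa$ of degree at most $d$. Their coefficients, taken together, have no common non-unit factor. By induction, the conclusion holds for these coefficients for almost every $(h_1,\dots,h_{\kappa-1})$. Fix such a vector with rationally independent entries.

For each sufficiently large zero $\lambda$ of $b$, some $a_i$ then specializes to a polynomial $\phi_\lambda(z_\kappa)$ having a coefficient of modulus at least $\varpi(\lambda)^{-N}$. Factor $\phi_\lambda$ and bound its coefficients in terms of its roots. Using
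$$\frac{|z-\rho|}{\max(1,|\rho|)}\ge\frac{\min(1,|z-\rho|)}{1+|z|},$$
we obtain
$$|\phi_\lambda(z)|\ge\varpi(\lambda)^{-N}\Big(\frac{\epsilon}{2+2|z|}\Big)^{d}\tag{17}$$
whenever $\epsilon\le1$ and $z$ is at distance at least $\epsilon$ from every root.

Fix $L\ge1$, and divide $[-L,L]$ into $O(|\lambda|)$ intervals of length at most $1/(2|\lambda|)$. For $t,t'$ in the same interval,
$$|e^{-t\lambda}-e^{-t'\lambda}|\ge\tfrac12|\lambda|e^{-L|\Re\lambda|}|t-t'|.$$
Take $\epsilon:=\varpi(\lambda)^{-L-3}$. The set of $h_\kappa\in[-L,L]$ for which $e^{-h_\kappa\lambda}$ is within $\epsilon$ of a root of $\phi_\lambda$ then has measure $O(|\lambda|^{-3})$. By Lemma A.2, these measures are summable over the large zeros of $b$.

The Borel–Cantelli lemma and (17) now show that, for almost every $h_\kappa\in[-L,L]$,
$$\max_i|a_i(\lambda)|\ge\varpi(\lambda)^{-N'}$$
at all but finitely many zeros $\lambda$ of $b$.

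The derivatives of the $a_i$ belong to $\mathcal P$. So half of this lower bound persists within distance $\varpi(\lambda)^{-N''}$ of those zeros, for some $N''$. At all other sufficiently large $s$, Lemma A.2 for $b$ and (16) give the required bound. Since $L$ was arbitrary, Fubini's theorem completes the induction. ∎

**Lemma B.2.** *For commensurate delays, and for almost all point delays, (S2) implies (S2⁺), and (S3) implies (S3⁺).*

*Proof.* In both cases, $F$ and $H$ are evaluations of fixed matrices over the field of fractions of $\mathcal R_\kappa$, with $\kappa=1$ in the commensurate case. We take the $h_i$ rationally independent. Lemma B.1 will be applied to finitely many families, each determined by these fixed matrices alone.

**(S2) ⇒ (S2⁺).** Write a non-zero entry of $F$ as $p/q$, with $p$ and $q$ coprime in $\mathcal R_\kappa$. By Lemma B.1, they have finitely many common zeros. So $q$ has finitely many zeros in $\overline{\mathbb C}_+$.

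Write $q=q_0q_1$ with $q_0:=\gcd(q,q^\star)$. Then $q_0^\star$ is a unit multiple of $q_0$. Hence the zeros of $q_0$ are symmetric under $s\mapsto-s$, and so are finite in number.

The elements $q_1$ and $q_1^\star$ are coprime, and they have equal moduli on $j\mathbb R$. By Lemma B.1, $|q_1(j\omega)|\ge|\omega|^{-N}$ for large $|\omega|$. The derivative of $q_1$ is polynomially bounded on $|\Re s|\le1$, so $q_1$ has finitely many zeros in some $\Sigma_{N'}$.

Thus $F$ has finitely many poles in $\Sigma_{N'}$, all in $\mathbb C_-$. Increasing $N'$ excludes them.

**(S3) ⇒ (S3⁺).** Call a row *admissible* if it has the form $[-p^TH\ \ p^T]$ with $p^T(I-HH^\star)=0$. Let $r$ be the dimension of the space of such rows. We may assume $r>0$. We will construct matrices $M_i$ over $\mathcal Q$, each with $r$ admissible rows, and non-zero $r\times r$ minors $a_i$ of $M_i$, such that
$$\sum_i|a_i(s)|\ge\varpi(s)^{-N}\qquad(s\in\mathbb C).\tag{18}$$

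The admissible rows over $\mathcal R_\kappa$ form a submodule of $\mathcal R_\kappa^{n+m}$ with torsion-free quotient. The localization of $\mathcal R_\kappa$ at the prime ideal generated by an irreducible element $\pi$ is a principal ideal domain. Over it, this submodule is therefore a direct summand. So some $r$ admissible rows have an $r\times r$ minor that is not divisible by $\pi$.

Start with any non-zero minor $a_1$, and add one such minor for each irreducible factor of $a_1$. By Lemma B.1, the resulting family satisfies (18) for large $|s|$.

Let $\lambda$ be one of the finitely many remaining common zeros, with real minimal polynomial $\mu$. If $M_1(\lambda)$ has rank less than $r$, choose a real polynomial vector $\eta$, with one entry equal to $1$, such that $\eta(\lambda)^TM_1(\lambda)=0$. Replace the corresponding row of $M_1$ by $\eta^TM_1/\mu$.

The new row is admissible and has entries in $\mathcal Q$. The replacement divides every $r\times r$ minor by $\mu$. Since the minors remain entire, finitely many such steps give a matrix of rank $r$ at $\lambda$. Add this matrix to the family, with a minor that is non-zero at $\lambda$. Doing so for each $\lambda$ yields (18).

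Hörmander's theorem [13, Theorem 1], for the weight $\log\varpi$, states that finitely many functions satisfying (18) generate the unit ideal in the ring of entire functions bounded by powers of $\varpi$. After symmetrizing under conjugation, we obtain $\sum c_ia_i=1$ with $c_i\in\mathcal P$.

Write $M_i=[-\Lambda_iH\ \ \Lambda_i]$. By (S3) and Lemma A.3, $\Lambda_iF$ has entries in $\mathcal P$. Cramer's rule gives $Y_i$ over $\mathcal Q$ with $M_iY_i=a_iI$. The rows of $\Lambda_i$ span the left kernel of $I-HH^\star$ over $\mathcal K$. Hence, for every $p\in\mathcal N$,
$$[-p^TH\ \ p^T]\,Y_i\Lambda_iF=a_i\,p^TF.$$
Thus $\operatorname{col}(X_1,X_2):=\sum_ic_iY_i\Lambda_iF$ satisfies (S3⁺). ∎
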